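# No-cloning can cost a factor approaching K, and no more, in two-phase relaying over a K-sender classical-quantum multiple access channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay that hears $K$ senders through a multiple access channel (MAC) can serve $K$ receivers at once when each receiver lacks only one message. For a classical MAC with unlimited downlinks, the relay attains the cut-set bound by copying its signal. For a classical-quantum MAC (cq-MAC), Hayashi and Vázquez-Castro proposed to approach this bound by decoding the modulo sum of the messages. This work determines what fraction of the bound can be guaranteed by any relaying method. We consider two-phase protocols whose senders have neither feedback nor entanglement, and we allow arbitrary quantum operations at the relay and unlimited noiseless quantum downlinks. For every $K\ge2$, we construct explicit cq-MACs whose capacity is arbitrarily close to $1/K$ of the cut-set bound. Since time sharing always achieves $1/K$, this factor is tight. The channels combine finite-field fading with a fixed set of signal states. For any such set in finite dimension, we also find the exact limit of the capacity as $K\to\infty$. It is the cut-set bound with the Holevo information replaced by the accessible information, so that in this limit neither quantum memory nor quantum downlinks help.

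## I. Introduction

In the quantum one-hop relay network of Hayashi and Vázquez-Castro [1], two nodes exchange messages through a relay, and the uplink is a cq-MAC. The conventional method uses simultaneously-decodable (SD) codes [2], with which the relay recovers both messages. The paper [1] introduced computation (COMP) codes for the cq-MAC, a quantum counterpart of [3]. With these codes the relay recovers and broadcasts only the modulo sum. That paper gave an achievable rate and a cut-set upper bound, and showed that they nearly meet for sufficiently bright binary coherent states.

The relay, however, does not have to decode anything. When the uplink is classical and the downlinks are strong, it can send a copy of its signal to each node, as in compress-and-forward relaying [4]. This attains the cut-set bound for every classical MAC. The same holds for $K$ senders when each receiver already knows all messages but one, as in the wheel topology of wireless network coding [5]. The gain over SD codes can then be as large as $K$.

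A quantum relay cannot copy its signal. It can still measure collectively, clone approximately, or distribute entangled shares, and the senders can adapt their codes to these operations. We ask how much of the cut-set bound these methods can guarantee.

Existing studies mainly analyze particular strategies. The papers [6], [7] derived achievable rates for computing sums over a cq-MAC. The paper [8] found the rate region of bidirectional relaying with a decoding relay. For the one-way relay channel, partial decode-forward, cut-set, and measure-forward bounds were obtained in [9], [10], [11]. These results do not determine the worst-case loss caused by the impossibility of copying.

In this work, we show that the worst-case loss is exactly a factor $K$ for two-phase protocols without feedback or entangled senders. On the channels that we construct, all relaying methods are asymptotically no better than letting one sender transmit at a time. An argument involving only two receivers cannot prove a loss above 2, because the relay can give half of its signals to each. Our proof treats all receivers together, in two steps. First, for a cq-MAC with random linear fading, we reduce the optimization over all block codes to the broadcasting of a single signal. Second, we construct signal states that cannot be usefully broadcast, although their label is only slightly longer than their number of qubits. The first step also yields the limit of the capacity of these fading channels for many senders.

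The second step is related to information locking [12] and to unclonable encryption [13]. The explicit locking scheme of Fawzi, Hayden and Sen [14], which adapts an embedding of Indyk [15], has a short key and protects against a measuring party. We use their alternation of mutually unbiased bases and hashing, but our receivers hold quantum systems. The monogamy game of [16] and the recent unconditional unclonable encryption schemes [17], [18], [19] treat two quantum receivers. Our application needs $K$ quantum receivers, a message that fills all the qubits, and a key of negligible relative length. For comparison, the scheme of [19] encrypts one bit in $m$ qubits with more than $2^m$ keys.

## II. Results

### A. Achievable rates of relay codes

All alphabets and Hilbert spaces are finite, and logarithms are to base 2. A $K$-sender cq-MAC $\mathcal W$ maps inputs $A_1,\dots,A_K$ to a state of a system $Y$. The index $-k$ means all indices except $k$.

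A *relay code* of length $n$ works in two phases.

- **Phase 1.** Sender $k$ maps a message $M_k$ to a codeword $X^k$ of length $n$. The messages are independent and uniform, with rates $R_k$.
- **Phase 2.** The relay applies an arbitrary quantum channel from $Y^n$ to systems $Z_1,\dots,Z_K$ of unrestricted size. Receiver $k$ obtains $Z_k$, knows $M_{-k}$, and estimates $M_k$.

Any physical downlink, and any entanglement among the relay and the receivers, can be absorbed into the relay's channel. Shared randomness can be fixed to its best value. The senders have no feedback and no entanglement.

A rate tuple is achievable when the average error probabilities tend to zero. We denote the supremum of achievable common rates by $C_{\rm RELAY}(\mathcal W)$. The rates $C_{\rm SD}(\mathcal W)$ and $C_{\rm COMP}(\mathcal W)$ are defined in the same way, with the relay required to decode all messages or their modulo sum, respectively. The cut-set bound is

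$$\overline C(\mathcal W):=\max\ \min_k I(A_k;Y|A_{-k},\mathsf U),\tag{1}$$

where the inputs are independent given a time-sharing variable $\mathsf U$. Standard arguments, recalled in Methods, give

$$\frac1K\,\overline C(\mathcal W)\le C_{\rm SD}(\mathcal W)\le C_{\rm COMP}(\mathcal W)\le C_{\rm RELAY}(\mathcal W)\le\overline C(\mathcal W).\tag{2}$$

The last inequality is an equality whenever the output states commute. For noncommuting states, it can absorb almost the whole factor $K$.

**Theorem 1.** *Let $K\ge2$ and $\ell\ge\max\{K,36\}$ be integers. There is an explicit $K$-sender cq-MAC $\mathcal W$, whose output is a classical register and $\ell^2$ qubits, such that $\ell^2-1\le\overline C(\mathcal W)\le\ell^2$ and every rate tuple achievable by relay codes satisfies*

$$\sum_{k=1}^K R_k\le\ell^2+9\ell\log\ell+3K\ell.\tag{3}$$

*Consequently, over all $K$-sender cq-MACs with $\overline C(\mathcal W)>0$,*

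$$\inf_{\mathcal W}\frac{C_{\rm RELAY}(\mathcal W)}{\overline C(\mathcal W)}=\frac1K.\tag{4}$$

Theorem 1 is derived in Methods from the two theorems of the next subsection.

### B. Fading cq-MACs

Let $\mathcal E=\{\rho_v\}_{v\in\mathbb F_Q}$ be a family of signal states labeled by a finite field. The *fading cq-MAC* $\mathcal W_{K,\mathcal E}$ has inputs $a_1,\dots,a_K\in\mathbb F_Q$. In each use, it draws an independent uniform vector $(f_0,\dots,f_K)\in\mathbb F_Q^{K+1}$, which defines

$$F(a)=f_0+f_1a_1+\dots+f_Ka_K.$$

The relay receives the classical description of $F$ and the state $\rho_{F(a)}$.

Let the label $V$ be uniform. We write $\chi(\mathcal E)$ for the Holevo information of $\rho_V$, and $I_{\rm acc}(\mathcal E)$ for the largest mutual information between $V$ and the outcome of a measurement on $\rho_V$. As shown in Methods,

$$\overline C(\mathcal W_{K,\mathcal E})=(1-1/Q)\,\chi(\mathcal E).\tag{5}$$

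We also define

$$B_K(\mathcal E):=\sup_{\mathcal N}\sum_{k=1}^K I(V;Z_k),\qquad B_0(\mathcal E):=0,\tag{6}$$

where $\mathcal N$ ranges over all channels from one signal $\rho_V$ to $K$ systems. This single-signal quantity controls codes of every length.

**Theorem 2.** *Every rate tuple achievable by relay codes over $\mathcal W_{K,\mathcal E}$ satisfies*

$$\sum_{k=1}^K R_k\le\max\{B_K(\mathcal E),\ \log Q+3\log\log Q+6\}+2K.\tag{7}$$

*Conversely, $C_{\rm RELAY}(\mathcal W_{K,\mathcal E})\ge(1-1/Q)B_K(\mathcal E)/K$.*

When the first term attains the maximum in (7), the two bounds determine $C_{\rm RELAY}$ within three bits. The upper bound is proved in Appendix C by combining the density-restoring partition of [20] with a hashing estimate.

To make (7) close to $\chi(\mathcal E)$, we need both $\log Q$ and $B_K(\mathcal E)$ to be close to $\chi(\mathcal E)$. An orthonormal basis meets the first requirement, but it has $B_K=K\chi$. The following family meets both.

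**Theorem 3.** *For every integer $\ell\ge36$, there is an explicit family $\mathcal E$ of $Q$ pure states on $\ell^2$ qubits, with $Q$ a power of two, such that*

$$\chi(\mathcal E)=\ell^2,\qquad\log Q\le\ell^2+8\ell\log\ell,\qquad B_K(\mathcal E)\le\ell^2+2K\ell\quad\text{for all }K\le\ell.\tag{8}$$

The family is constructed in Methods, and the bound on $B_K$ is proved in Appendix A.

### C. Application to many senders and BPSK signals

We next fix the signal states and increase the number of senders. In this limit the additive error in (7) can be removed.

**Theorem 4.** *For every fixed family $\mathcal E=\{\rho_v\}_{v\in\mathbb F_Q}$ of finite-dimensional states,*

$$\lim_{K\to\infty}C_{\rm RELAY}(\mathcal W_{K,\mathcal E})=(1-1/Q)\,I_{\rm acc}(\mathcal E).\tag{9}$$

*This rate is achieved for every $K$ by a relay that measures each signal on arrival and broadcasts the outcome together with $F$.*

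Theorem 4 is proved in Appendix D, using a theorem of Brandão, Piani and Horodecki [21] for the single-signal step. Since $I_{\rm acc}=\chi$ exactly for commuting states [22], the limit reaches the cut-set bound (5) if and only if the signal states commute.

As an example, take $Q=2$ and the binary phase shift keying (BPSK) coherent states $|{\pm\alpha}\rangle$, which span a two-dimensional space. The received phase is then the parity of a random subset of the inputs, up to a known offset. With the binary entropy $h$ and the known accessible information of two pure states [23], we obtain

$$\overline C=\frac12\,h\!\left(\frac{1-e^{-2|\alpha|^2}}2\right),\qquad\lim_{K\to\infty}C_{\rm RELAY}=\frac12-\frac12\,h\!\left(\frac{1-\sqrt{1-e^{-4|\alpha|^2}}}2\right).$$

The ratio of these quantities grows as $\frac12\ln(1/|\alpha|^2)$ when $\alpha\to0$.

### D. Applications to quantum networking tasks

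*1) Information exchange.* For $K=2$, place each receiver at the opposite sender. This is the one-hop relay network of [1], and (5) equals the upper bound in [1, Theorem 1]. Hence (3) holds for that network with any downlinks. It also holds for the butterfly network of [1, Appendix A] when the cq-MAC into the central node is $\mathcal W$, because each sink may be given the message that it does not request.

*2) Broadcasting with side information.* Removing side information cannot increase a rate. Thus (3) holds whichever of the other messages each receiver knows. Time sharing attains sum rate at least $\ell^2-1$ with no side information at all.

## III. Discussion

We have shown that a cq-MAC can be a bottleneck up to $K$ times narrower than its cut-set bound indicates, even when everything after the relay is noiseless and quantum. On the channels of Theorem 1, any single receiver can be served at rate about $\ell^2$. All $K$ receivers together obtain only about the same total.

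The loss needs both fading and noncommutativity. With commuting signal states, the relay attains the cut-set bound by copying. If $F(a)$ is fixed to $a_1+\dots+a_K$, COMP codes attain $\ell^2$ with the very states of Theorem 3. To see this, take the affine code of [1, Theorem 2], let all senders use its linear part, and let one sender add its shift.

Our converse does not cover feedback during Phase 1 or senders that use entanglement. It also does not apply to the bosonic interference channel studied in [1], whose gains are fixed. It would be interesting to know whether an analogue of Theorem 4 holds when optical amplitudes add with random phases.

## IV. Methods

### A. Cut-set bound and achievable rates

Fano's inequality and the independence of the messages give

$$nR_k\le I(X^k;Z_k|X^{-k})+o(n).\tag{10}$$

By data processing and subadditivity of entropy, the mutual information in (10) is at most $\sum_iI(X^k_i;Y_i|X_i^{-k})$. This proves the last inequality in (2). When the output states commute, the relay can copy $Y^n$, and random coding attains (1).

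For the first inequality in (2), note that each sender has a point-to-point capacity of at least $\overline C$ for some fixed inputs of the others. We give each sender a fraction $1/K$ of the time and use the cq coding theorem [24]. The two middle inequalities hold because a relay that knows all messages knows their sum, and broadcasting the sum serves all receivers.

Now consider $\mathcal W_{K,\mathcal E}$ and fix $a_{-k}$. When $f_k=0$, the output does not depend on $A_k$. When $f_k\ne0$, the label is a bijective function of $A_k$, and its distribution averaged over $f_0$ is uniform. Concavity of the Holevo information gives

$$I(A_k;Y|A_{-k}=a_{-k})\le(1-1/Q)\chi(\mathcal E),$$

with equality for uniform $A_k$. This proves (5).

For the lower bound in Theorem 2, the relay applies a channel $\mathcal N$ from (6) to each signal. It distributes the outputs according to a uniformly random cyclic shift, and announces the shift and $F$. Receiver $k$ knows $f_k$ and the uniform offset $f_0+\sum_{j\ne k}f_ja_j$. It therefore sees a memoryless cq channel whose Holevo information under uniform input is $(1-1/Q)K^{-1}\sum_jI(V;Z_j)$. The cq coding theorem gives the bound. Choosing $\mathcal N$ to be a measurement with a copied outcome gives the achievability part of Theorem 4.

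### B. Construction of the signal states

Fix $\ell\ge36$ and put $T=2^\ell$. Let $t$ be the power of two with $2\ell^3\le t<4\ell^3$. Then $t\le\sqrt T$. A *cell* is a system of $\ell$ qubits with a basis labeled by $\mathbb F_T$, and a *block* consists of three cells.

A block has $T^3+1$ mutually unbiased bases [25]. We select $t$ of them, $\{|\theta,x\rangle\}_{x\in\mathbb F_T^3}$ for $\theta=1,\dots,t$, so that

$$|\langle\theta,x|\theta',y\rangle|=T^{-3/2}\qquad(\theta\ne\theta').\tag{11}$$

For a seed $s\in\mathbb F_T^2$, put $\varphi_s(x)=x_0+s_1x_1+s_2x_2$. For $x\ne y$ and uniform $s$,

$$\Pr\{\varphi_s(x)=\varphi_s(y)\}\le1/T.\tag{12}$$

Let $U_{\theta,s}$ be the unitary on a block that maps $|\varphi_s(x),x_1,x_2\rangle$ to $|\theta,x\rangle$.

We define a family $\mathcal E_r$ on $r$ cells recursively. The family $\mathcal E_2$ is the computational basis of two cells. For $r\ge3$, put $m=\lfloor r/3\rfloor$. A label of $\mathcal E_r$ is

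$$v=(s,\theta_1,\dots,\theta_m,u_1,\dots,u_m,v'),$$

where $u_j\in\mathbb F_T$ and $v'$ is a label of $\mathcal E_{r-m}$. Its state is prepared as follows.

1. Prepare the state with label $v'$ on $r-m\ge2m$ cells.
2. For $j=1,\dots,m$, form a block from a new cell in the state $|u_j\rangle$, followed by cells $2j-1$ and $2j$ of step 1.
3. Apply $U_{\theta_j,s}$ to block $j$.

All blocks of one level share the seed $s$, as in randomness extraction from block sources [26]. This keeps the label short.

When the seeds and basis choices of all levels are fixed, the remaining labels index an orthonormal basis. Hence the average state of $\mathcal E_r$ is maximally mixed, and $\chi(\mathcal E_r)=r\ell$. The recursion uses $r-2$ blocks in total. Each level multiplies $r-2$ by at most $2/3$, so there are at most $1+2\log r$ levels.

The family of Theorem 3 is $\mathcal E=\mathcal E_\ell$. Its number $Q$ of labels is a power of two, and

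$$\log Q\le\ell^2+\ell(2+3\log\ell)+2\ell(1+2\log\ell)\le\ell^2+8\ell\log\ell.$$

We identify the labels with $\mathbb F_Q$ in any way.

### C. Rates for the constructed channel

We prove Theorem 1 with $\mathcal W=\mathcal W_{K,\mathcal E_\ell}$. Since $Q\ge2^{\ell^2}$, (5) gives $\ell^2-1\le\overline C\le\ell^2$. Since $\log Q\le3\ell^2$, we have $3\log\log Q+6\le\ell\log\ell$. Theorems 2 and 3 then give

$$\sum_kR_k\le\ell^2+\max\{2K\ell,\ 9\ell\log\ell\}+2K,$$

which implies (3). Letting $\ell\to\infty$ and using (2), we obtain (4). ∎

## Appendix A. Analysis of the signal states

### A. A single block

**Lemma 1.** *Let $K\le\ell$, and let $\theta,x,s$ be independent and uniform. For any fixed channel $\mathcal N$ that maps the block $|\theta,x\rangle$ to $Z_1,\dots,Z_K$,*

$$\sum_{k=1}^KI(\theta,\varphi_s(x);Z_k|s)\le\ell+2.$$

*Proof.* We bound the information of each receiver by the acceptance probability of a test. We then show that two receivers rarely accept together.

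*Step 1: tests.* We use operator concavity of the logarithm, as in the privacy amplification bound of [27]. Fix $k$. Let $\sigma_{\theta x}$ be the state of $Z_k$, and put $\sigma=T^{-3}\sum_x\sigma_{\theta x}$, which does not depend on $\theta$. We restrict $Z_k$ to the support of $\sigma$.

Given $\theta$, $s$, and $\varphi_s(x)=u$, the state of $Z_k$ is

$$\tau_{\theta,s,u}=T^{-2}\sum_{y:\,\varphi_s(y)=u}\sigma_{\theta y}.$$

By (12), $\mathbb E_s\,\tau_{\theta,s,\varphi_s(x)}\le\sigma+T^{-2}\sigma_{\theta x}$. Operator concavity and monotonicity of the logarithm give

$$I(\theta,\varphi_s(x);Z_k|s)=\mathbb E\,\mathrm{Tr}\,\sigma_{\theta x}\big(\log\tau_{\theta,s,\varphi_s(x)}-\log\sigma\big)\le\mathbb E\,\mathrm{Tr}\,\sigma_{\theta x}L_{\theta x},\tag{13}$$

where

$$L_{\theta x}:=\log(\sigma+T^{-2}\sigma_{\theta x})-\log\sigma.$$

For singular $\tau$, we add $\epsilon\mathbb 1$ inside the logarithm and let $\epsilon\to0$.

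Since $0\le\sigma_{\theta x}\le T^3\sigma$, monotonicity gives $0\le L_{\theta x}\le\log(1+T)\le\ell+1$. Concavity gives $\sum_xL_{\theta x}\le T^3\log(1+T^{-2})\le2T$. Thus the operators $P^k_{\theta x}:=L_{\theta x}/(\ell+1)$ on $Z_k$ satisfy

$$0\le P^k_{\theta x}\le\mathbb 1,\qquad\sum_xP^k_{\theta x}\le T\,\mathbb 1.\tag{14}$$

*Step 2: two receivers.* This step adapts the overlap method of [16] to operators satisfying (14). Let $P$ and $P'$ be the tests of two different receivers. Let $\omega$ be the normalized Choi state of the channel to these two receivers. With a bar denoting complex conjugation, put

$$\Pi_\theta=\sum_x|\overline{\theta,x}\rangle\langle\overline{\theta,x}|\otimes P_{\theta x}\otimes P'_{\theta x}.$$

The probability that both tests accept is $t^{-1}\mathrm{Tr}\,\omega\sum_\theta\Pi_\theta$. Since $0\le\Pi_\theta\le\mathbb 1$, the norm inequality [16, Lemma 2] gives

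$$\Big\|\sum_\theta\Pi_\theta\Big\|\le1+(t-1)\max_{\theta\ne\theta'}\big\|\sqrt{\Pi_\theta}\sqrt{\Pi_{\theta'}}\big\|.\tag{15}$$

For $\theta\ne\theta'$, take unit vectors $\xi=\sum_x|\overline{\theta,x}\rangle\otimes\xi_x$ and $\zeta=\sum_y|\overline{\theta',y}\rangle\otimes\zeta_y$. Put $\xi'_x=\sqrt{P'_{\theta x}}\,\xi_x$ and $\zeta'_y=\sqrt{P_{\theta'y}}\,\zeta_y$. Operators of different receivers commute, so (11) gives

$$\big|\langle\xi|\sqrt{\Pi_\theta}\sqrt{\Pi_{\theta'}}|\zeta\rangle\big|\le T^{-3/2}\sum_{x,y}\Big\|\sqrt{P'_{\theta'y}}\,\xi'_x\Big\|\,\Big\|\sqrt{P_{\theta x}}\,\zeta'_y\Big\|\le T^{-1/2}.$$

The last step is the Cauchy–Schwarz inequality: by (14), each of the two sums of squares is at most $T$. By (15), both tests accept with probability at most $1/t+T^{-1/2}\le2/t$.

*Step 3: all receivers.* For $p_1,\dots,p_K\in[0,1]$, we have

$$\sum_kp_k\le1+\sum_{k<k'}p_kp_{k'},$$

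because both sides are affine in each variable and the inequality holds on $\{0,1\}^K$. It therefore holds for the commuting operators $P^1_{\theta x},\dots,P^K_{\theta x}$. Combining it with (13) and Step 2, we obtain

$$\sum_kI(\theta,\varphi_s(x);Z_k|s)\le(\ell+1)(1+K^2/t)\le\ell+2,$$

since $K^2(\ell+1)\le2\ell^3\le t$. ∎

### B. Proof of Theorem 3

Only the bound on $B_K$ remains. Apply any channel to $\mathcal E_r$ with uniform label $V=(s,\theta,u,V')$, where $\theta=(\theta_j)_j$ and $u=(u_j)_j$. Then

$$I(V;Z_k)=I(s,\theta,u;Z_k)+I(V';Z_k|s,\theta,u).$$

For fixed $(s,\theta,u)$, steps 2 and 3 of the construction can be absorbed into the channel. Hence the second terms sum to at most $B_K(\mathcal E_{r-m})$.

In the first term, $V'$ is averaged out, so the cells of step 1 are maximally mixed. The joint state of $(s,\theta,u,Z_k)$ is therefore also produced by the following experiment. Choose independent uniform $x^{(1)},\dots,x^{(m)}\in\mathbb F_T^3$. Prepare block $j$ in the state $|\theta_j,x^{(j)}\rangle$ and any remaining cells in the maximally mixed state. Finally, choose $s$ independently and put $u_j=\varphi_s(x^{(j)})$.

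In this experiment $I(s;Z_k)=0$, and $(\theta_j,u_j)$ is independent of $(\theta_{<j},x^{(<j)})$ given $s$. Hence

$$I(s,\theta,u;Z_k)=\sum_jI(\theta_j,u_j;Z_k|s,\theta_{<j},u_{<j})\le\sum_jI(\theta_j,u_j;Z_k|s,\theta_{<j},x^{(<j)}).$$

For fixed $(\theta_{<j},x^{(<j)})$, the earlier blocks are in fixed states and the later blocks are maximally mixed. The resulting channel from block $j$ does not depend on $s$, so Lemma 1 applies. We obtain

$$B_K(\mathcal E_r)\le m(\ell+2)+B_K(\mathcal E_{r-m}).$$

Since $B_K(\mathcal E_2)\le2K\ell$, it follows that $B_K(\mathcal E_\ell)\le(\ell-2)(\ell+2)+2K\ell\le\ell^2+2K\ell$. ∎

## Appendix B. Analysis of arbitrary codes

We prepare three lemmas for Theorems 2 and 4. From now on, $X=(X_1,\dots,X_n)$ denotes the joint input sequence, with $X_i=(X_i^1,\dots,X_i^K)\in\mathbb F_Q^K$. We write $F=(F_1,\dots,F_n)$, $V_i=F_i(X_i)$, and $V=(V_1,\dots,V_n)$. A set used as a subscript denotes restriction to those positions. We abbreviate $B_K(\mathcal E)$ to $B_K$.

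### A. Decomposition of the input

A random sequence $X$ is *$\Gamma$-spread on $J$* when $\Pr\{X_L=x_L\}\le\Gamma^{-|L|}$ for all $L\subset J$ and all $x_L$. The next lemma is the density-restoring partition of [20]. We include its proof for completeness.

**Lemma 2.** *For any random sequence $X$ over a finite alphabet and any $\Gamma>1$, there is a set $S=S(X)$ of positions such that $G=(S,X_S)$ has the following properties. Conditioned on any value of $G$, the sequence $X$ is $\Gamma$-spread on $S^c$. Moreover,*

$$H(G)\le\mathbb E|S|\log\Gamma+\log e.\tag{16}$$

*Proof.* Let $\Omega_1$ be the support of $X$. While $\Omega_j$ is nonempty, choose a maximal set $S_j$ for which some $x_{S_j}$ satisfies $\Pr\{X_{S_j}=x_{S_j}|\Omega_j\}\ge\Gamma^{-|S_j|}$. The empty set always qualifies. Put $\Delta_j=\Omega_j\cap\{X_{S_j}=x_{S_j}\}$ and $\Omega_{j+1}=\Omega_j\setminus\Delta_j$, and let $S=S_j$ on $\Delta_j$.

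The pairs $(S_j,x_{S_j})$ are distinct, so $G$ identifies the part $\Delta_j$. Maximality of $S_j$ gives the spread property. Finally, $\Pr(\Delta_j)\ge\Gamma^{-|S_j|}\Pr(\Omega_j)$, and

$$\sum_j\Pr(\Delta_j)\log\frac1{\Pr(\Omega_j)}\le\int_0^1\log\frac1z\,dz=\log e.$$

This proves (16). ∎

### B. Effect of fading

For a spread input, fading makes a typical label nearly uniform, even when all the other labels are known. The proof resamples the input from its posterior distribution, a device also used for spread distributions in [28].

**Lemma 3.** *Let $X$ be independent of $F$ and $\Gamma$-spread on $J$. Let $b$ be the number of positions outside $J$ at which $X$ is not constant. Then, for every $\lambda>1$,*

$$\sum_{i\in J}\big(\log Q-H(V_i|V_{-i},F)\big)\le3\log Q\cdot\frac{|J|\log(1+\lambda Q/\Gamma)+b\log Q}{\log\lambda}.\tag{17}$$

*Proof.* At a constant position, $V_i$ is a function of $F_i$. We delete such positions and assume $n=|J|+b$.

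Let $\hat X$ be a conditionally independent copy of $X$ given $(V,F)$. Let $N=N(X,\hat X)$ count the positions $i\in J$ with $\hat X_i=X_i$. Write $p(v|F)$ for the conditional distribution of $V$. Given $F$, the pair $(X,\hat X)$ has distribution

$$P(x)P(\hat x)\,1\{F(x)=F(\hat x)\}\,/\,p(F(x)|F).$$

Distinct inputs collide under $F_i$ with probability $1/Q$, independently for different $i$. Hence

$$\begin{aligned}\mathbb E\big[Q^np(V|F)\lambda^N\big]&\le Q^b\sum_{x,\hat x}P(x)P(\hat x)(\lambda Q)^{N(x,\hat x)}\\&\le Q^b\sum_{L\subset J}(\lambda Q)^{|L|}\sum_{x_L}P(x_L)^2\ \le\ Q^b(1+\lambda Q/\Gamma)^{|J|}.\end{aligned}$$

Since $\mathbb E\log(Q^np(V|F))=n\log Q-H(V|F)\ge0$, Jensen's inequality yields

$$\mathbb EN\cdot\log\lambda\le|J|\log(1+\lambda Q/\Gamma)+b\log Q.\tag{18}$$

Now fix $i\in J$. Let $\pi$ be the conditional distribution of $X_i$ given $(V_{-i},F_{-i})$, and put

$$y=Q\,\pi(X_i),\qquad w=Q\,\pi\big(\{a:F_i(a)=V_i\}\big).$$

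The function $F_i$ is independent of $(X,F_{-i})$, so $\mathbb E[w|X,F_{-i}]\le1+y$. Two applications of Jensen's inequality give

$$\log Q-H(V_i|V_{-i},F)=\mathbb E\log w\le\mathbb E\log(1+y),\qquad\Pr\{\hat X_i=X_i\}=\mathbb E\frac yw\ge\mathbb E\frac y{1+y}.$$

The function $(1+1/y)\log(1+y)$ is increasing, and it is at most $3\log Q$ for $0<y\le Q$. Thus the left side of (17) is at most $3\log Q\cdot\mathbb EN$, and (18) completes the proof. ∎

### C. Reduction to a single signal

**Lemma 4.** *Let $V$ have any distribution on $\mathbb F_Q^n$, and apply any channel from $\rho_{V_1}\otimes\dots\otimes\rho_{V_n}$ to $Z_1,\dots,Z_K$. Let $J_1,\dots,J_K$ be subsets of a set $J$ of positions. Put $K_i=|\{k:i\in J_k\}|$ and $\delta_i=\log Q-H(V_i|V_{-i})$. Then*

$$\sum_kI(V;Z_k|V_{J_k^c})\le\sum_{i\in J}B_{K_i}+2K\log Q\,\Big(n\sum_{i\in J}\delta_i\Big)^{1/2}.\tag{19}$$

*Proof.* Expand $I(V;Z_k|V_{J_k^c})$ by the chain rule over $i\in J_k$. By strong subadditivity, the term for position $i$ is at most

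$$\log Q-H(V_i|V_{-i},Z_k)=\delta_i+I(V_i;Z_k|V_{-i}).$$

Fixing $V_{-i}$ defines a channel from signal $i$ to all the receivers. Let $\sigma_v$ be its output at $Z_k$, and let $\bar\sigma$ be the uniform average of these states. Let $P$ be the conditional distribution of $V_i$, and let $\epsilon$ be its total variation distance from uniform. Since $0\le D(\sigma_v\|\bar\sigma)\le\log Q$, the mutual information under $P$ is at most

$$\sum_vP(v)D(\sigma_v\|\bar\sigma)\le\frac1Q\sum_vD(\sigma_v\|\bar\sigma)+\epsilon\log Q.$$

Summed over the $K_i$ receivers with $i\in J_k$, the first terms on the right give at most $B_{K_i}$.

Pinsker's inequality gives $\mathbb E\epsilon\le\sqrt{\delta_i}$. Also $\delta_i\le\sqrt{\delta_i}\log Q$, because $\delta_i\le\log Q$ and $\log Q\ge1$. The remaining terms therefore sum to at most $2K\log Q\sum_{i\in J}\sqrt{\delta_i}$. The Cauchy–Schwarz inequality gives (19). ∎

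## Appendix C. Proof of Theorem 2

The lower bound was proved in Methods. For the upper bound, put $\Gamma=36Q(\log Q)^3$. Apply Lemma 2 to the joint input $X$, obtaining $G=(S,X_S)$, and put $J=S^c$.

The fading is independent of $X$, and given $F$, the outputs depend on $X$ only through $V$. Hence

$$I(X^k;Z_k|X^{-k})\le I(X^k;Z_k|X^{-k},F)\le H(G|X^{-k})+I(V;Z_k|G,F).\tag{20}$$

*The first term.* Given $X^{-k}$, the variable $G$ is determined by $S$ and $X^k_S$. For a fixed set $L$, let $P^k_L$ be the unconditional distribution of $X^k_L$. Since $H(S)\le n$ and relative entropy is nonnegative,

$$H(G|X^{-k})\le n+H(X^k_S|S)\le n+\mathbb E\log\frac1{P^k_S(X^k_S)}.$$

The senders are independent, so

$$\prod_kP^k_L(x^k_L)=\Pr\{X_L=x_L\}\ge\Pr\{G=(L,x_L)\}.$$

Summing over $k$ and using (16), we obtain

$$\sum_kH(G|X^{-k})\le Kn+H(G)\le Kn+\mathbb E|S|\log\Gamma+\log e.\tag{21}$$

Thus the disclosed inputs are counted once, although all $K$ receivers learn them.

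*The second term.* Condition on a value of $G$. Lemma 3 with $b=0$ and $\lambda=2$ bounds the left side of (17) by

$$3n\log Q\cdot\log(1+2Q/\Gamma)\le\frac{9nQ\log Q}{\Gamma}=\frac n{4(\log Q)^2}.$$

For each value of $(G,F)$, the labels $V_S$ are fixed, and we apply Lemma 4 with $J_k=J$ for all $k$. Averaging, with concavity of the square root, gives

$$\sum_kI(V;Z_k|G,F)\le\mathbb E|J|\,B_K+Kn.\tag{22}$$

Combining (10) and (20)–(22) with $|S|+|J|=n$, and letting $n\to\infty$, we obtain

$$\sum_kR_k\le\max\{\log\Gamma,B_K\}+2K.$$

Since $\log36<6$, this proves (7). ∎

## Appendix D. Proof of Theorem 4

Achievability was proved in Methods. We prove the converse.

### A. A single signal

We use the following consequence of [21, Theorem 1]. For every input dimension and every $\epsilon\in(0,1/2)$, there is $K_0$ with this property: for any channel into $K\ge K_0$ systems of arbitrary finite dimensions, all but at most $\epsilon K$ of its marginal channels are within diamond-norm distance $\epsilon$ of a measure-and-prepare channel.

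A measure-and-prepare channel gives at most $I_{\rm acc}$ bits about a uniform label. By the Alicki–Fannes inequality [29], a change of $\epsilon$ in trace norm changes this information by at most $4\epsilon\log Q+2h(\epsilon)$. Each exceptional receiver obtains at most $\log Q$ bits. Hence $\limsup_KB_K/K\le I_{\rm acc}$.

It follows that, for every $\eta>0$, there is a constant $c_\eta$ depending only on $\eta$ and $\mathcal E$ such that

$$B_j\le j(I_{\rm acc}+\eta)+c_\eta\qquad\text{for all }j\ge0.\tag{23}$$

### B. Block codes

To avoid the term $Kn$ in (21), we decompose each codeword separately. Fix $\eta>0$ and an integer $\nu$ with $\eta\nu>\log Q$. Apply Lemma 2 to each $X^k$ with parameter $2^\eta$. We obtain $G_k=(S_k,X^k_{S_k})$ with $H(G_k)\le n\eta+\log e$.

Put $G=(G_1,\dots,G_K)$. Call sender $k$ *active* at position $i$ when $i\notin S_k$. Let $J$ be the set of positions with at least $\nu$ active senders. Given $G$, the senders remain independent. Hence $X$ is conditionally $\Gamma$-spread on $J$, with $\Gamma=2^{\eta\nu}$.

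Let $J_k$ be the set of $i\in J$ for which the coefficient of sender $k$ in $F_i$ is nonzero. This set is determined by $(G,F)$. By the chain rule, as in (20),

$$I(X^k;Z_k|X^{-k})\le H(G_k)+H(V_{J_k^c}|X^{-k},G,F)+I(V;Z_k|V_{J_k^c},G,F).\tag{24}$$

For $i\notin J_k$, the label $V_i$ is determined by $(X^{-k},G,F)$ unless $i\notin J$ and sender $k$ is active at $i$. Each position outside $J$ has fewer than $\nu$ active senders. Thus the second terms of (24) sum to at most $n\nu\log Q$.

For the third terms, condition on $G$ and apply Lemma 3 with $\lambda=\Gamma/Q$. Since $|J|+b\le n$, the left side of (17) is at most

$$\frac{3n(\log Q)^2}{\eta\nu-\log Q}.$$

We now apply Lemma 4 for each value of $(G,F)$ and average. The number $K_i$ is at most the number of nonzero coefficients among $f_1,\dots,f_K$ at position $i$, whose mean is $K(1-1/Q)$. With (23), the third terms sum to at most

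$$nK(1-1/Q)(I_{\rm acc}+\eta)+nc_\eta+\frac{4nK(\log Q)^2}{\sqrt{\eta\nu-\log Q}}.$$

Summing (24) over $k$, using (10), and letting $n\to\infty$, we obtain

$$C_{\rm RELAY}(\mathcal W_{K,\mathcal E})\le(1-1/Q)I_{\rm acc}+2\eta+\frac{\nu\log Q+c_\eta}K+\frac{4(\log Q)^2}{\sqrt{\eta\nu-\log Q}}.$$

Letting $K\to\infty$, then $\nu\to\infty$, and then $\eta\to0$ proves (9). ∎
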